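# On the Constant in the Convergence Speed Bound for Spatially Coupled LDPC Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between the BP and MAP thresholds, a spatially coupled low-density parity-check code is decoded by a wave that travels along the chain. For the binary erasure channel (BEC) and a large coupling factor $w$, Aref, Schmalen and ten Brink bounded its speed by $\alpha U/D$ with $\alpha\le2$. Here $U$ is the energy gap and $D$ is a weighted squared gradient of the profile. They conjectured that $\alpha=1$.

We consider traveling-wave solutions of density evolution, whose existence we assume, under the stability condition. For waves that advance at most one position per iteration, we prove the bound with $\alpha=1$ on the BEC for large $w$. For sufficiently slow waves, we prove it on all binary memoryless symmetric channels and for every $w$. We also give a matching lower bound for large $w$ and, on the BEC at bounded speeds, the next term in the expansion of the speed.

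## I. Introduction

Spatially coupled low-density parity-check (LDPC) codes go back to Felström and Zigangirov [1]. As the coupling factor $w$ grows, their belief propagation (BP) threshold approaches the maximum-a-posteriori (MAP) threshold of the underlying ensemble. This was established for the binary erasure channel (BEC) in [2] and for binary memoryless symmetric (BMS) channels in [3]. Potential functions later gave shorter proofs [4], [5].

Above the BP threshold of the underlying ensemble, decoding proceeds as a wave, whose speed determines the number of iterations. Kudekar, Richardson and Urbanke [6] constructed such waves for scalar systems and bounded their speed from below. For the BEC, Aref, Schmalen and ten Brink [7, Theorem 1] gave the upper bound

$$v_1\le \frac{\alpha\, U(x_{\rm BP})}{\sum_z\rho'(1-x_z^{(t)})\,(x_z^{(t)}-x_{z-1}^{(t)})^2},\tag{1}$$

where $1/v_1>1$ is the number of iterations needed to advance by one position. They sketched a proof that $\alpha\le2$ for large $w$, and conjectured $\alpha=1$ from simulations. The extension to window decoding by Peng et al. [8] has the same undetermined $\alpha\in[1,2]$. For BMS channels, El-Khatib and Macris [9] heuristically derived a formula for the speed, which is a continuum version of the right side of (1) with $\alpha=1$. We know of no earlier proof of (1) with $\alpha<2$, or beyond the BEC.

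In this paper, we prove (1) with $\alpha=1$ for traveling waves under the stability condition, in two cases. The first is the regime of [7]: the BEC, large $w$, and speed at most one. The second is any BMS channel and any $w$, provided the wave is slow. In both cases we bound the true speed $v\ge v_1$. We also show that the bound differs from $v$ by $O((v+v^2)/w+1/w^2)$ for $v\le w$. On the BEC, we obtain the explicit value $\alpha=1+v_1$ for every $w$.

As in [7], we compare the potential lost in a shift by one position with the potential lost in the individual iterations. Density evolution is an alternating minimization [6], and each of its two half-steps dissipates potential. The check half-step alone gives $\alpha=2$. We recover the other half by summing over iterations, and we absorb the errors using the concavity of the check update. The one-step Taylor inequality through which $\alpha$ is introduced in [7] is neither used nor claimed with $\alpha=1$.

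Two further tools have close precedents. Lemma 2 is a third-order relative of the entropy product inequality of [3]. Lemma 5(iii) is a lattice version of continuum identities in [6] and [10, Lemma 3.1].

## II. Preliminaries

### A. LDPC Ensembles

Let the polynomials $L$ and $R$ be the node degree distributions, with $\lambda=L'/L'(1)$ and $\rho=R'/R'(1)$. We assume that all variable degrees are at least two and that some check nodes have degree at least three. Put $g(s)=1-\rho(1-s)$. On $[0,1)$, the derivative $g'$ is positive and convex, and $g''<0$.

A *density* is a symmetric probability measure of log-likelihood ratios. We write $\mathsf c$ for the channel density, $\Delta_\infty$ for perfect knowledge, and $\circledast,\boxtimes$ for the variable and check convolutions. The *coordinates* of a finite symmetric signed measure $x$ are

$$x_k=\int\big(1-\tanh^{2k}(l/2)\big)\,x(dl),\qquad k\ge1.$$

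We use the following standard facts [11, Ch. 4], [5, Sec. II].

- The entropy is $H(x)=\sum_k\gamma_kx_k$, where $\gamma_k=1/(2k(2k-1)\ln2)$ and $\sum_k\gamma_k=1$.
- The Bhattacharyya parameter is $\mathfrak B(x)=\sum_k\beta_kx_k$, where $\sum_k\beta_ks^k=1-\sqrt{1-s}$ and $\beta_k=O(k^{-3/2})$. It is multiplicative under $\circledast$.
- If $a$ has total mass zero, then $H(x\circledast a)=(x,a):=\sum_k\gamma_kx_ka_k$. We put $\|a\|_\gamma^2=(a,a)$.
- For a density $x$, the coordinates of $\rho^{\boxtimes}(x)$ are $g(x_k)$.
- Both convolutions are weakly continuous on densities and submultiplicative in total variation (TV).
- Degradation $x\succeq\tilde x$ is preserved by mixtures and by both convolutions. It implies $x_k\ge\tilde x_k$ for all $k$.

We write $a\succeq0$ if $a=x-\tilde x$ for densities $x\succeq\tilde x$. On the BEC, all coordinates of a density equal its erasure probability, so the index $k$ can be ignored.

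### B. Spatially Coupled LDPC Ensemble

The bound (1) concerns a wave that has left the boundary behind, so we work on the unterminated chain. A *profile* is a sequence of densities $x=(x_z)_{z\in\mathbb Z}$. For $w\ge2$, let $(Ay)_z=\frac1w\sum_{j=0}^{w-1}y_{z+j}$. Density evolution (DE) is the recursion $x^{(t+1)}=\mathcal Tx^{(t)}$, where

$$y_z=\rho^{\boxtimes}(x_z),\qquad u=Ay,\qquad p_z=\mathsf c\circledast\lambda^{\circledast}(u_z),\qquad \mathcal Tx=A^{\mathsf T}p.\tag{2}$$

The letters $y,u,p$ always denote the profiles obtained from $x$ in this way. For a difference $h=x-\tilde x$, we put $\eta=y-\tilde y$, $\mu=u-\tilde u$ and $q=p-\tilde p$.

We regard profiles as arrays indexed by $(z,k)$, and apply products, scalar functions and $\le$ entrywise. Put

$$\langle a\rangle=\sum_{z,k}\gamma_ka_{z,k},\qquad\langle a,b\rangle=\langle ab\rangle,$$

with the associated norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. The shift is $(Sa)_z=a_{z-1}$. The backward and central differences are $\nabla=1-S$ and $\partial=(S^{-1}-S)/2$.

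**Definition 1.** A *wave of speed $v>0$* is a DE solution $x_z^{(t)}=X(z-vt)$, $t,z\in\mathbb Z$, where $X$ is nondecreasing under degradation on $\mathbb Z+v\mathbb Z$, with $X(-\infty)=\Delta_\infty$ and $X(+\infty)=x_*\ne\Delta_\infty$.

In [7], $x_*=x_{\rm BP}$. We allow any number of fixed points below $x_*$. Like [7] and [9], we assume that the wave has formed; see [6], [12] for existence results.

The wave needs $T_I=\lceil I/v\rceil$ iterations to advance by $I$ positions. The speeds $v_I=I/T_I$ of [7] are therefore all at most $v$.

For a *phase* $\theta\in\mathbb Z+v\mathbb Z$, put $x^{[\theta]}_z=X(z-\theta)$. Then $Sx^{[\theta]}=x^{[\theta+1]}$ and $\mathcal Tx^{[\theta]}=x^{[\theta+v]}$. For $\theta\le\theta'$, we call $x^{[\theta]}-x^{[\theta']}$ an *increment of length* $\theta'-\theta$. Examples are $\nabla x^{(t)}$ and $\delta^{(t)}=x^{(t)}-x^{(t+1)}$.

### C. Potential Function

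For densities $x$ and $u$, let

$$\Gamma(x)=\sum_k\gamma_k\int_0^{x_k}s\,g'(s)\,ds,\qquad F(u)=\frac{H(\mathsf c\circledast L^{\circledast}(u))}{L'(1)}.$$

The potential of [4], [5], [7] is $U(x)=\Gamma(x)-F(\rho^{\boxtimes}(x))$. We write $U_*=U(x_*)$. In directions of total mass zero, the derivatives of $F$ are

$$F^{(n)}(u)[a_1,\dots,a_n]=H\big(\mathsf c\circledast(\lambda^{(n-1)})^{\circledast}(u)\circledast a_1\circledast\cdots\circledast a_n\big).$$

For profiles $x\succeq\tilde x$ with $\|x-\tilde x\|_1<\infty$, the difference of the coupled potentials is the absolutely convergent sum

$$E(x,\tilde x)=\sum_z\big(\Gamma(x_z)-\Gamma(\tilde x_z)-F(u_z)+F(\tilde u_z)\big).$$

It is additive along decreasing sequences of profiles. If $x$ is nondecreasing with limits $\Delta_\infty$ and $x_*$, telescoping gives $E(x,Sx)=U_*$.

**Lemma 1.** *We have*

$$E(x,\tilde x)=\Big\langle\int_{\tilde x}^x(s-\tilde x)g'(s)\,ds\Big\rangle+\Big\langle\tilde x-\frac{\mathcal Tx+\mathcal T\tilde x}2,\ \eta\Big\rangle+\mathcal R,\tag{3}$$

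*where*

$$\mathcal R=\frac12\sum_z\int_0^1s(1-s)\,F'''(\tilde u_z+s\mu_z)[\mu_z,\mu_z,\mu_z]\,ds.$$

*On the BEC, $\mathcal R\ge0$. On any channel, $\tilde x\succeq\mathcal Tx$ implies $E(x,\tilde x)\ge\|\eta\|_2^2/(2\rho'(1))$.*

*Proof:* Appendix A.

## III. Bounds on the Convergence Speed

Define

$$D(x)=\langle g'(x)(\nabla x)^2\rangle,\qquad C(x)=\langle|g''(x)|(\nabla x)^3\rangle,\qquad B_1^{(t)}=\frac{U_*}{D(x^{(t)})}.$$

On the BEC, $B_1^{(t)}$ is the right side of (1) with $\alpha=1$.

Fix $\mathfrak b\in(0,1]$ with $\mathfrak b\,\lambda'(0)\rho'(1)<1$. We call a channel *admissible* if $\mathfrak B(\mathsf c)\le\mathfrak b$. This is the stability condition with a fixed margin. If there are no variable nodes of degree two, we may take $\mathfrak b=1$, and every BMS channel is admissible.

The positive constants $c,K$ and the constants in $O(\cdot)$ depend only on $(L,R,\mathfrak b)$, and on a bound $V$ when one is fixed. The notation $o(\cdot)$ refers to $w\to\infty$, uniformly in the channel, the wave and $t$.

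### A. Upper Bounds

**Theorem 1 (Upper bound).** *There are $v_0>0$ and $w_0$, depending only on $(L,R,\mathfrak b)$, such that every wave of speed $v\le1$ on an admissible channel satisfies the following for all $t$.*

*(i) If $v\le v_0$, then $v_1\le v\le B_1^{(t)}$, for every $w\ge2$.*

*(ii) If the channel is a BEC and $w\ge w_0$, then $v_1\le v\le B_1^{(t)}$.*

*(iii) If $w\ge w_0$, then $v_1\le\max\{B_1^{(t)},B_1^{(t+1)}\}$.*

*Proof:* Appendices B and F.

Part (ii) is the bound conjectured in [7], strengthened from $v_1$ to $v$. Parts (i) and (iii) apply to general BMS channels. Any lower bound on $D$, such as the one behind [7, Theorem 2], now yields a profile-free bound without the factor two in these cases.

On the BEC there is also a version with no unspecified constants. It needs neither admissibility nor an exact wave, only the uniform motion assumed in [7].

**Theorem 2.** *On the BEC, with any $w\ge2$, let $x^{(t)}$, $t\ge0$, be a DE solution that is nondecreasing in $z$ and nonincreasing in $t$, with spatial limits $0$ and $x_*$. If $x^{(T)}\le Sx^{(0)}\le x^{(T-1)}$, then*

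$$D(x^{(0)})\le(T+1)\,U_*.$$

*If moreover $T\ge2$, then*

$$D\Big(\frac{x^{(0)}+x^{(1)}}2\Big)\le T\,U_*.$$

*Proof:* Appendix C.

With $v_1=1/T$, the first inequality is (1) with $\alpha=1+v_1$. The second is (1) with $\alpha=1$, evaluated at the average of two consecutive profiles.

### B. Tightness

**Theorem 3.** *Consider a wave on an admissible channel.*

*(i) If $v\le w$, then for all $t$,*

$$\big|B_1^{(t)}-v\big|\le K\Big(\frac{v+v^2}w+\frac1{w^2}\Big).$$

*(ii) Fix $V$. If the channel is a BEC and $v\le V$, then*

$$B_1^{(t)}=v+\frac{v(2-v)}4\,\frac{C(x^{(t)})}{D(x^{(t)})}+o\Big(\frac1w\Big),\qquad\frac cw\le\frac{C(x^{(t)})}{D(x^{(t)})}\le\frac Kw.$$

*Proof:* Appendix E.

Part (i) is a lattice form of the formula of [9], with a rigorous error term. Along any sequence of waves with $w\to\infty$ and $w^{-2}\ll v\ll1$, it gives $B_1^{(t)}/v_1\to1$. No constant $\alpha<1$ is valid along such a sequence.

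Part (ii) shows that a bound on the true speed needs some restriction on $v$. Fix $\tau>0$ and let $w$ be large. On the BEC, part (ii) and Theorem 1(i) give $v\le B_1^{(t)}$ for $v\le2-\tau$, whereas $v>B_1^{(t)}$ for $2+\tau\le v\le V$.

## IV. Comparison with Simulation Results

The following values of $v_{20}$ and $B_1$ are taken from [7, Table I]. They concern the $(3,6)$-regular ensemble on the BEC with erasure probability $0.475$.

| $w$ | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|
| $v_{20}$ | 0.035 | 0.079 | 0.160 | 0.318 | 0.625 |
| $B_1$ | 0.0503 | 0.091 | 0.172 | 0.333 | 0.656 |
| $B_1-v_{20}$ | 0.015 | 0.012 | 0.012 | 0.015 | 0.031 |

Here $v\approx0.02w$, so Theorem 3 predicts a positive gap that does not grow in proportion to the speed. The data agree, since the rounding in $v_{20}$ can contribute up to $0.005$ and $0.020$ to the last two gaps. The comparison is qualitative, as we have not evaluated the constants.

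## V. Conclusion

For traveling waves under the stability condition, the speed bound of [7] holds with $\alpha=1$ on the BEC when $w$ is large and $v\le1$. It also holds on BMS channels for every $w$ when $v$ is small.

Two cases with $v_0<v\le1$ remain open. On the BEC with $w<w_0$, we have $\alpha=1$ only for the averaged profile. On other channels, we have it only for large $w$, for $v_1$, and at one of any two consecutive iterations.

## Appendix A: Proof of Lemma 1 and Basic Estimates

*Proof of Lemma 1.* The check terms satisfy

$$\sum_z\big(\Gamma(x_z)-\Gamma(\tilde x_z)\big)=\langle\tilde x,\eta\rangle+\Big\langle\int_{\tilde x}^x(s-\tilde x)g'(s)\,ds\Big\rangle.$$

Apply the trapezoidal rule, with its integral remainder, to $s\mapsto F'(\tilde u_z+s\mu_z)[\mu_z]$. This gives

$$\sum_z\big(F(u_z)-F(\tilde u_z)\big)=\tfrac12\langle p+\tilde p,\mu\rangle-\mathcal R.$$

Since $\mu=A\eta$, (3) follows. On the BEC with erasure probability $\epsilon$, we have $F'''=\epsilon\lambda''\ge0$.

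By monotonicity, $\sum_z(F(u_z)-F(\tilde u_z))\le\langle p,\mu\rangle=\langle\mathcal Tx,\eta\rangle$. If $\tilde x\succeq\mathcal Tx$, then $E(x,\tilde x)$ is therefore at least the first term of (3). The last claim follows from $s-\tilde x\ge(g(s)-g(\tilde x))/\rho'(1)$. ∎

On a general channel we have no sign for $\mathcal R$, and we use the following bounds.

**Lemma 2.** *Let $u$ be a density and $a,a_1,a_2\succeq0$.*

*(i) If $n\ge2$ and $e_2,\dots,e_n$ have mass zero, then $|F^{(n)}(u)[a,e_2,\dots,e_n]|\le KH(a)\prod_i\|e_i\|_{\rm TV}$.*

*(ii) $|F'''(u)[a,a_1,a_2]|\le K\,\mathfrak B(a)\,\|a_1\|_\gamma\|a_2\|_\gamma$.*

*(iii) For profiles $x\succeq\tilde x$, we have $\|q_z\|_\gamma\le K\|\mu_z\|_\gamma$.*

*Proof.* Part (i) follows from $|(a,e)|\le H(a)\|e\|_{\rm TV}$.

For the rest, we use the usual even measure $x^\sharp(dl)=e^{-l/2}x(dl)$ on $\mathbb R$. It has mass $\mathfrak B(x)$, and it turns $\circledast$ into ordinary convolution. We have $H(x)=\int\varphi\,dx^\sharp$, where $\varphi$ is the even part of $e^{l/2}\log_2(1+e^{-l})$. With $\mathcal L=1-4\,d^2/dl^2$, differentiation gives

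$$\mathcal L\varphi=\frac{\operatorname{sech}(l/2)}{\ln2},\qquad\kappa:=\mathcal L^2\varphi=\frac{2\operatorname{sech}^3(l/2)}{\ln2},\qquad\mathcal L\kappa=\big(12\operatorname{sech}^2(l/2)-8\big)\kappa.$$

In particular, $|\mathcal L\kappa|\le8\kappa$.

Let $\nu_a=\frac14e^{-|\cdot|/2}*a^\sharp$. Then $a^\sharp=\mathcal L\nu_a$ and $\int\nu_a=\mathfrak B(a)$. For a density $x$,

$$4\nu_x(l)=\int\min\{e^{-l/2},e^{l/2-l'}\}\,x(dl')$$

is the Bayes risk of the channel $x$ with prior weights $e^{\mp l/2}$. This risk cannot decrease under degradation, so $\nu_a\ge0$ for $a\succeq0$.

Put $\psi=\kappa*\nu_{a_1}*\nu_{a_2}\ge0$, so that $\psi(0)=(a_1,a_2)$. The Fourier transform of $\kappa$ is nonnegative, because that of $\operatorname{sech}$ is. The Cauchy–Schwarz inequality in the Fourier domain thus gives $\psi\le\|a_1\|_\gamma\|a_2\|_\gamma$ everywhere. Also $|\mathcal L\psi|\le8\psi$. For a positive symmetric measure $m$, integration by parts yields

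$$|H(m\circledast a\circledast a_1\circledast a_2)|=\Big|\int\mathcal L\psi\,d(m^\sharp*\nu_a)\Big|\le8\,\mathfrak B(m)\,\mathfrak B(a)\,\|a_1\|_\gamma\|a_2\|_\gamma,$$

which proves (ii).

Finally, $q_z=m\circledast\mu_z$ for a positive symmetric measure $m$ of mass at most $\lambda'(1)$. Taking $a_1=a_2=\mu_z$, we get $\|q_z\|_\gamma^2=\int\psi\,d(m^\sharp*m^\sharp)\le K\|\mu_z\|_\gamma^2$. ∎

**Lemma 3.** *Every profile of a wave satisfies $0\le\nabla x\le1/w$, $\|\nabla u_z\|_{\rm TV}\le2/w$ and $\|\nabla^2u_z\|_{\rm TV}\le K/w^2$. If $h$ is an increment of length at most $m\in\mathbb N$, then*

$$\|h\|_1\le m,\qquad\|h\|_\infty\le\frac{Km}w,\qquad\|h\|_2\le\frac{Km}{w^{1/2}},\tag{4}$$

$$\|\nabla h\|_1\le\frac{Km}w,\qquad\|\nabla h\|_\infty\le\frac{Km}{w^2},\qquad\|\nabla h\|_2\le\frac{Km}{w^{3/2}}.\tag{5}$$

*The bounds (4) also hold for $\eta,\mu,q$. The bounds (5) also hold for $\eta$ and, with $m=1$, for $g'(x)\nabla x$.*

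*Proof.* Each profile of the wave is the image of another under $\mathcal T$, and

$$(\nabla\mathcal Tx)_z=\frac{p_z-p_{z-w}}w,\qquad\nabla u_z=\frac{y_{z+w-1}-y_{z-1}}w.\tag{6}$$

The two polynomial maps in (2) are Lipschitz in TV, so $\nabla y_z$ and $\nabla p_z$ have TV norm at most $K/w$. With (6), this gives the first three bounds.

Next, $0\le h\le x-S^mx$, and likewise for $\eta,\mu,q$. This gives (4), using $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. By (6), $\nabla h_z=(q_z-q_{z-w})/w$, with $q$ taken one iteration earlier. This gives (5). Finally, $\eta$ and $g'(x)\nabla x$ are increments multiplied by a bounded array whose spatial difference is $O(1/w)$, so the product rule applies. ∎

**Lemma 4.** *On an admissible channel, every profile of a wave with $v\le w$ satisfies $c/w\le D\le K/w$ and $c/w^2\le C\le K/w^2$.*

*Proof.* The upper bounds follow from (4).

Choose $\sigma<1$ and $0<b_0\le1/4$ such that $\mathfrak b\,\lambda(\rho'(1)s)\le\sigma s$ on $[0,b_0]$. We have $\mathfrak B(y_z)\le\rho'(1)\mathfrak B(x_z)$ and $x_{z-w}\preceq(\mathcal Tx)_z$. Hence (2) gives

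$$\mathfrak B(x_{z-2w})\le\sigma\,\mathfrak B(x_z)\qquad\text{whenever }\mathfrak B(x_z)\le b_0.$$

Letting $z\to\infty$ shows that $\mathfrak B(x_*)>b_0$. Let $z_1$ be the first position with $\mathfrak B(x_{z_1})>b_0$. Then $\mathfrak B(x_{z_1})\le b_0+1/w\le3/4$.

The first coordinate satisfies $\mathfrak B(x_z)^2\le x_{z,1}\le\mathfrak B(x_z)$. Fix $n$ with $\sigma^n\le b_0/2$. In the $2nw+1$ steps ending at $z_1$, this coordinate rises by at least $b_0^2/2$ and stays in $[0,3/4]$. There $g'$ and $|g''|$ are bounded below, and Hölder's inequality gives both lower bounds. ∎

## Appendix B: Proof of Theorem 1(i)

By translation in time, it suffices to treat $x=x^{(0)}$. Write $D=D(x)$ and $C=C(x)$. Suppose that $v\le1$ and $U_*<vD$, so that $U_*\le Kv/w$. We show that $v$ is then bounded below.

Let $d_t=E(x^{(t)},x^{(t+1)})$. Let $\eta^{(t)},\mu^{(t)},\mathcal R_t$ belong to the increment $\delta^{(t)}$.

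**i) Each iteration makes a small change.** By Lemma 1, $E(x^{[\theta]},x^{[\theta']})\ge0$ for $0\le\theta'-\theta\le v$, and by additivity for all $\theta\le\theta'$. Hence $d_t\le U_*$, and

$$\|\eta^{(t)}\|_2^2\le Kd_t\le Kv/w.$$

The averaging in (2) and Lemma 2(iii) give, for all $t$ and $z$,

$$\|\delta^{(t)}\|_2\le K\sqrt{v/w},\qquad\|\mu_z^{(t)}\|_\gamma\le w^{-1/2}\|\eta^{(t)}\|_2\le K\sqrt v/w.\tag{7}$$

Split the series for $\mathfrak B(\mu_z^{(t)})$ at $k=\lceil1/v\rceil$. On the first part, use Cauchy–Schwarz and $\beta_k^2/\gamma_k\le K/k$. On the second, use (4). We obtain

$$\mathfrak B(\mu_z^{(t)})\le\frac Kw\sqrt{v\log(2/v)}\le\frac{Kv^{1/3}}w.$$

Since $\|\mu^{(t)}\|_2^2\le Kd_t$, Lemma 2(ii) yields

$$|\mathcal R_t|\le Kv^{1/3}d_t/w.\tag{8}$$

**ii) The main term.** Put $j_t=\lfloor vt\rfloor$, $t_j=\lceil j/v\rceil$ and $\pi^{(t)}=g'(x^{[j_t]})$. The weights $\pi^{(t)}$ are nondecreasing in $t$, and $g'(s)\ge\pi^{(t)}$ for $s\le x^{(t)}$. By (3),

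$$d_t-\mathcal R_t\ge\tfrac12\big\langle\pi^{(t)}\delta^{(t)}(\delta^{(t)}+\delta^{(t+1)})\big\rangle+e_t,\tag{9}$$

where

$$e_t=\Big\langle\int_{x^{(t+1)}}^{x^{(t)}}(s-x^{(t+1)})\big(g'(s)-\pi^{(t)}\big)\,ds\Big\rangle.$$

We sum over $0\le t<t_N$. In this proof, $O(1)$ denotes terms that stay bounded as $N\to\infty$.

Let $\bar x^{(t)}=(x^{(t)}+x^{(t+1)})/2$ and $\bar\delta^{(t)}=\bar x^{(t)}-\bar x^{(t+1)}$. Then

$$\tfrac12\delta^{(t)}(\delta^{(t)}+\delta^{(t+1)})=(\bar\delta^{(t)})^2+\tfrac14\big((\delta^{(t)})^2-(\delta^{(t+1)})^2\big).$$

Because the weights are nondecreasing, summation by parts shows that the last term contributes at least $-O(1)$. With $\zeta=g'(x)\nabla x$, expanding $(\bar\delta^{(t)}-vS^{j_t}\nabla x)^2\ge0$ gives

$$\langle\pi^{(t)}(\bar\delta^{(t)})^2\rangle\ge2v\langle\bar\delta^{(t)},S^{j_t}\zeta\rangle-v^2D.$$

Put $r^{(j)}=\bar x^{(t_j)}-x^{[j]}$. The sum of $\bar\delta^{(t)}$ over $t_j\le t<t_{j+1}$ is $S^j\nabla x+r^{(j)}-r^{(j+1)}$. Since $x^{(t_j)}\le x^{[j]}\le x^{(t_j-1)}$, we have $|r^{(j)}|\le\delta^{(t_j-1)}+\delta^{(t_j)}$. By (5) and (7),

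$$\sum_{t<t_N}\langle\bar\delta^{(t)},S^{j_t}\zeta\rangle=ND-\sum_{j=1}^{N-1}\langle r^{(j)},S^{j-1}\nabla\zeta\rangle+O(1)\ge N\Big(D-\frac{K\sqrt v}{w^2}\Big)-O(1).$$

As $t_N=N/v+O(1)$, the first terms on the right of (9) sum to at least $Nv(D-K\sqrt v/w^2)-O(1)$.

**iii) The gain from concavity.** Fix an entry $(z,k)$ and $1\le j<N$. The interval $[x^{[j+1]},x^{[j]}]$ has length $\ell=\nabla x^{[j]}$. It is covered by the intervals $[x^{(t+1)},x^{(t)}]$ with $t_j-1\le t<t_{j+1}$, of which there are at most $3/v$.

For these $t$ we have $\pi^{(t)}\le g'(x^{[j]})$. On the lower half of the interval, convexity of $g'$ therefore gives $g'(s)-\pi^{(t)}\ge|g''(x^{[j]})|\,\ell/2$. Suppose the lower half is cut into pieces of lengths $\ell_t$. Its contribution to the integrals defining the $e_t$ is at least

$$\frac{|g''(x^{[j]})|\,\ell}2\sum_t\frac{\ell_t^2}2\ge\frac v{48}\,|g''(x^{[j]})|\,\ell^3.$$

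The intervals for different $j$ do not overlap, and the integrands are nonnegative. Thus $\sum_{t<t_N}e_t\ge(N-1)vC/48$.

Finally, $\sum_{t<t_N}d_t\le(N+1)U_*$, because $vt_N\le N+1$. Combine this with (8), (9) and $U_*\le Kv/w$. Dividing by $N$ and letting $N\to\infty$, we get

$$U_*\ge v\Big(D+\frac C{48}-\frac{Kv^{1/3}}{w^2}\Big).$$

By Lemma 4, $C\ge c/w^2$. This contradicts $U_*<vD$ when $v\le v_0$, for a constant $v_0$ independent of $w$. ∎

## Appendix C: Proof of Theorem 2

In this appendix, subscripts denote time. Put $\xi_t=x^{(t)}$ for $0\le t<T$, and extend by $\xi_{t+T}=S\xi_t$ to all $t\in\mathbb Z$. The hypothesis gives $\mathcal T\xi_t\le\xi_{t+1}\le\xi_t$.

Let $\ell_t=\xi_t-\xi_{t+1}$ and $\phi_t(s)=g'(\xi_{t+1}+s\ell_t)$. We have $\xi_{t+1}-\frac12(\mathcal T\xi_t+\mathcal T\xi_{t+1})\ge\ell_{t+1}/2$. Summing (3) over one period and using $\mathcal R\ge0$ gives

$$U_*\ge\sum_{t=0}^{T-1}\Big\langle\ell_t^2\int_0^1s\,\phi_t(s)\,ds+\frac{\ell_t\ell_{t+1}}2\int_0^1\phi_t(s)\,ds\Big\rangle.\tag{10}$$

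For the first claim, use $\phi_t\ge g'(x^{(0)})$ and discard the term containing $\ell_{T-1}\ell_T$. This leaves

$$U_*\ge\frac14\Big\langle g'(x^{(0)}),\ \ell_0^2+\sum_{t=0}^{T-2}(\ell_t+\ell_{t+1})^2+\ell_{T-1}^2\Big\rangle.$$

The $T+1$ quantities being squared add up to $2\nabla x^{(0)}$. Cauchy–Schwarz gives $U_*\ge D(x^{(0)})/(T+1)$.

For the second claim, let $\pi_t=\phi_t(1/2)$. The function $\phi_t$ is convex and nonincreasing, and $\phi_t(1)\ge\pi_{t-1}$. Hence $\int_0^1\phi_t\ge\pi_t$, and

$$\int_0^1s\,\phi_t\,ds=\int_0^1\min(s,1-s)\,\phi_t\,ds+\int_{1/2}^1(2s-1)\,\phi_t\,ds\ge\frac{\pi_t+\pi_{t-1}}4.$$

By periodicity, $\langle\pi_{t-1}\ell_t^2\rangle$ and $\langle\pi_t\ell_{t+1}^2\rangle$ have the same sum over a period. So (10) gives

$$U_*\ge\sum_{t=0}^{T-1}\Big\langle\pi_t\Big(\frac{\ell_t+\ell_{t+1}}2\Big)^2\Big\rangle.$$

Put $\bar x=(\xi_0+\xi_1)/2$, which equals $(x^{(0)}+x^{(1)})/2$ for $T\ge2$. Then $\pi_t\ge g'(\bar x)$, and the $T$ quantities being squared add up to $\nabla\bar x$. Therefore $U_*\ge D(\bar x)/T$. ∎

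## Appendix D: Expansions for Large $w$

Let $x$ be a profile of a wave, and write $D=D(x)$, $C=C(x)$ and $\delta=x-\mathcal Tx$. We call an increment *near $x$* if its phases lie within a fixed distance of the phase of $x$. Constants may depend on this distance. Such an increment satisfies

$$\eta=\big(g'(x)+O(1/w)\big)h.\tag{11}$$

The error terms below are estimated by (4), (5) and Hölder's inequality.

**Lemma 5.** *(i) For increments $h,h'$ near $x$,*

$$\langle h,\partial\eta'\rangle+\langle h',\partial\eta\rangle=-\langle|g''(x)|\,\nabla x\,h\,h'\rangle+O(w^{-3}).$$

*(ii) We have*

$$\tfrac12\langle\nabla x,\partial y+S\partial y\rangle=D+\tfrac12C+O(w^{-3}),\qquad\langle\nabla x,\partial y\rangle=D+\tfrac14C+O(w^{-3}).$$

*(iii) For every $v$, we have $U_*=\langle\delta,\partial y\rangle+O((1+v)w^{-3})$.*

*Proof.* (i) Sum by parts, use (11), and sum by parts again. Up to $O(w^{-3})$, the left side becomes

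$$-\langle g'(x),\,h'\partial h+h\,\partial h'\rangle=\tfrac12\big\langle\nabla(g'(x)),\,h\,Sh'+h'Sh\big\rangle.$$

Now use $\nabla(g'(x))=(g''(x)+O(1/w))\nabla x$ and $h\,Sh'+h'Sh=2hh'+O(w^{-3})$.

(ii) The first expression equals $\langle\nabla x,\nabla y\rangle-\frac14\langle\nabla^2x,\nabla^2y\rangle$. Its last term is $O(w^{-3})$, and Taylor expansion of $g$ gives $\langle\nabla x,\nabla y\rangle=D+C/2+O(w^{-3})$. The second expression is obtained by adding $\frac12\langle\nabla x,\partial\nabla y\rangle$, which is $-C/4+O(w^{-3})$ by (i).

(iii) Taking $\tilde x=Sx$ in (3) gives

$$U_*=\langle\delta,\partial y\rangle+\Big\langle\int_{Sx}^x\Big(s-\frac{x+Sx}2\Big)g'(s)\,ds\Big\rangle+\mathcal R.$$

The middle term is $-C/12+O(w^{-3})$. By Lemma 2(i), $\mathcal R=\Theta/12+O(w^{-3})$, where

$$\Theta=\sum_zF'''(u_z)[\nabla u_z,\nabla u_z,\nabla u_z].$$

It remains to show that $\Theta$ and $C$ nearly cancel. By the symmetry of $F''$,

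$$(\nabla p_{z+1},\nabla u_z)-(\nabla p_z,\nabla u_{z+1})=\int_0^1\big(F''(u_z+s\nabla u_{z+1})-F''(u_z-s\nabla u_z)\big)[\nabla u_z,\nabla u_{z+1}]\,ds.$$

Expand about $u_z$, using Lemma 2(i) and the TV bounds of Lemma 3. The result is the $z$-th term of $\Theta$ plus $O(H(\nabla u_z)w^{-3})$. Summing over $z$,

$$\Theta+O(w^{-3})=2\langle\partial\nabla p,\nabla u\rangle=2\langle\partial\nabla\mathcal Tx,\nabla y\rangle=2\langle\partial\nabla x,\nabla y\rangle+2\langle\nabla\delta,\partial\nabla y\rangle.$$

The first term on the right is $C+O(w^{-3})$ by (i). The second is $O((1+v)w^{-3})$ by (5). ∎

For two increments, define

$$\Omega(h,h')=\tfrac12\big(\langle h,\partial\eta'\rangle-\langle h',\partial\eta\rangle\big)=\tfrac12\big(\langle h,\partial\eta'\rangle+\langle\eta,\partial h'\rangle\big).$$

This form is antisymmetric, and bilinear in the pairs $(h,\eta)$ and $(h',\eta')$. If $h'$ has length at most $m\in\mathbb N$, then (5) gives, for any pair of arrays $(h,\eta)$,

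$$|\Omega(h,h')|\le Km\min\Big\{\frac{\|h\|_1+\|\eta\|_1}{w^2},\ \frac{\|h\|_2+\|\eta\|_2}{w^{3/2}}\Big\}.\tag{12}$$

**Lemma 6.** *Fix $V$, let $v\le V$, and let $h^{(t)}=x^{[\theta+vt]}-x^{[\theta'+vt]}$ with $0\le\theta'-\theta\le V$.*

*(i) Both $h^{(t+2)}-h^{(t)}$ and $\eta^{(t+2)}-\eta^{(t)}$ have 2-norm $o(w^{-1/2})$.*

*(ii) On the BEC, so do $h^{(t+1)}-h^{(t)}$, $\delta-v\nabla x$ and $(y-g(\mathcal Tx))-v\nabla y$.*

*(iii) On the BEC, $\Omega(\nabla x,h)$ and $\Omega(\delta,h)$ are $o(w^{-2})$ for every increment $h$ near $x$.*

*Proof.* We first show that a difference $e$ of two increments near $x$ satisfies

$$\langle g'(x)e^2\rangle=o(1/w)\quad\Longrightarrow\quad\|e\|_2^2=o(1/w).\tag{13}$$

Fix $\tau\in(0,1)$. Entries with $x\le1-\tau$ have $g'(x)\ge\rho'(\tau)>0$, so they contribute $o(1/w)$. For each $k$, the other entries form a half-line, possibly empty. We have $|e|\le S^{-m}x-S^mx$ for a constant $m$, so the sum of $|e|$ over this half-line is at most $2m(\tau+m/w)$. Since $\|e\|_\infty\le K/w$, letting $\tau\to0$ proves (13).

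(i) Let $Q_t=\langle h^{(t)},\eta^{(t)}\rangle\in[0,K/w]$, and define the symmetric forms

$$\Phi_z^{(t)}=\int_0^1F''\big(\tilde u_z^{(t)}+s\mu_z^{(t)}\big)\,ds.$$

From $h^{(t+1)}=A^{\mathsf T}q^{(t)}$ we get

$$\langle h^{(t+1)},\eta^{(t-1)}\rangle=\sum_z\Phi_z^{(t)}[\mu_z^{(t)},\mu_z^{(t-1)}],\qquad Q_t=\sum_z\Phi_z^{(t-1)}[\mu_z^{(t)},\mu_z^{(t-1)}].$$

The arguments of $F''$ in the two forms differ by some $a\succeq0$ with $\mathfrak B(a)\le K/w$. By Lemma 2(ii), the two sums differ by $O(w^{-2})$. Taking $x=x^{[\theta+vt]}$ and using (11),

$$0\le\big\langle g'(x)(h^{(t+1)}-h^{(t-1)})^2\big\rangle=Q_t''+O(w^{-2}),$$

where $Q_t''=Q_{t+1}-2Q_t+Q_{t-1}$. Thus $Q''_t\ge-K/w^2$ for all $t$, and

$$\frac Kw\ge Q_{t+n}-2Q_t+Q_{t-n}=\sum_{|i|<n}(n-|i|)\,Q''_{t+i}\ge nQ_t''-\frac{Kn^2}{w^2}.$$

The choice $n=\lceil\sqrt w\rceil$ gives $Q_t''\le Kw^{-3/2}$. Now apply (13) and (11).

(ii) On the BEC, the $\Phi_z^{(t)}$ are nonnegative numbers, $q^{(t)}=\Phi^{(t)}\mu^{(t)}$, and $\Phi^{(t+1)}-\Phi^{(t)}=O(1/w)$. Hence

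$$\langle\eta^{(t+1)}-\eta^{(t)},\,h^{(t+2)}-h^{(t+1)}\rangle=\langle\mu^{(t+1)}-\mu^{(t)},\,q^{(t+1)}-q^{(t)}\rangle\ge-K/w^2.$$

Put $e=h^{(t+1)}-h^{(t)}$. By (i) and (11), the left side is $-\langle g'(x)e^2\rangle+o(1/w)$. So (13) gives $\|e\|_2=o(w^{-1/2})$.

Apply this to $\delta$. For fixed $n$, we get $n\delta=x-\mathcal T^nx+o(w^{-1/2})$ in 2-norm. With $j=\lfloor vn\rfloor$, (4) and (5) give $x-\mathcal T^nx=j\nabla x+O(w^{-1/2}+j^2w^{-3/2})$. Therefore

$$\|\delta-v\nabla x\|_2\le Kw^{-1/2}/n+o(w^{-1/2}),$$

and $n$ is arbitrary. The last claim follows from (11).

(iii) By (ii) and (12), it suffices to treat $\Omega(\nabla x,h)$. A bounded change of the phase of $x$ alters this quantity by $O(w^{-3})$. After splitting $h$, we may thus assume $h=x-\tilde x$ with $Sx\le\tilde x\le x$.

Write $x^+=\mathcal Tx$ and $h^+=A^{\mathsf T}q$. Define $r=\eta/\nabla y$ and $\bar r=\mu/\nabla u$, with $0/0=0$. Both lie in $[0,1]$. Since $\mu=A\eta$ and $\nabla u=A\nabla y$,

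$$W:=\frac1w\sum_{j=0}^{w-1}\sum_z\nabla p_z\,\nabla y_{z+j}\,(r_{z+j}-\bar r_z)^2=\langle\nabla x^+,r\eta\rangle-\langle\bar r\,\nabla p,\mu\rangle.$$

Difference quotients of a polynomial within an interval of length $O(1/w)$ agree up to $O(1/w)$. Hence

$$\bar r\,\nabla p=q+O(\mu/w),\qquad r\eta\,\nabla x=h\eta+O(h\,\nabla x/w).$$

Also $\nabla x^+=\nabla x+O(w^{-2})$. By (ii),

$$W=\langle h-h^+,\eta\rangle+O(w^{-2})=o(1/w).$$

Now put

$$\Xi(j)=\sum_z\big(q_z\nabla y_{z+j}-\nabla p_z\,\eta_{z+j}\big)=\sum_z\nabla p_z\,\nabla y_{z+j}\,(\bar r_z-r_{z+j})+O(w^{-2}).$$

Cauchy–Schwarz gives

$$\frac1w\sum_{j=0}^{w-1}|\Xi(j)|\le\sqrt{W\langle\nabla p,\nabla u\rangle}+O(w^{-2})=o(1/w).$$

By (4) and (5), $|\Xi(j+1)-\Xi(j)|\le K/w^2$. If $|\Xi(j)|\ge\tau/w$ for some $0\le j\le w$, then $|\Xi|\ge\tau/(2w)$ on a fraction of this range that depends only on $\tau$ and $K$. It follows that $\max_{0\le j\le w}|\Xi(j)|=o(1/w)$. By (6),

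$$\langle\nabla h^+,\nabla y\rangle-\langle\nabla^2x^+,\eta\rangle=\frac{\Xi(0)-\Xi(w)}w=o(w^{-2}).$$

Replacing $h^+,x^+$ by $h,x$ costs $o(w^{-2})$, by summation by parts, (5) and (ii). Replacing the outer $\nabla$ in each first argument by $\partial$ costs $O(w^{-3})$. The resulting expression is $\langle\partial h,\nabla y\rangle-\langle\partial\nabla x,\eta\rangle=2\Omega(\nabla x,h)$. ∎

## Appendix E: Proof of Theorem 3

It suffices to treat $x^{(0)}$, so let $D=D(x^{(0)})$ and $C=C(x^{(0)})$. Define

$$J(\theta,\theta')=\tfrac12\big\langle x^{[\theta]}-x^{[\theta']},\ \partial y^{[\theta]}+\partial y^{[\theta']}\big\rangle.$$

For $\theta\le\theta'\le\theta''$, direct expansion gives

$$J(\theta,\theta')+J(\theta',\theta'')-J(\theta,\theta'')=\Omega\big(x^{[\theta]}-x^{[\theta']},\ x^{[\theta']}-x^{[\theta'']}\big).$$

Let $j_t=\lfloor vt\rfloor$ and $J_t=J(j_t,vt)$, which is bounded in $t$. Since $J(i,i+1)=J(0,1)$ for integers $i$, repeated use of the last identity yields

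$$J(vt,vt+v)=(j_{t+1}-j_t)\,J(0,1)+J_{t+1}-J_t+\Omega_t,$$

where

$$\Omega_t=\Omega\big(x^{[j_t]}-x^{(t)},\delta^{(t)}\big)-\sum_{i=j_t}^{j_{t+1}-1}\Omega\big(\nabla x^{[i]},\,x^{[i+1]}-x^{(t+1)}\big).$$

With $\eta^{(t)}=y^{(t)}-y^{(t+1)}$, Lemma 5(iii) reads

$$U_*=J(vt,vt+v)+\tfrac12\langle\delta^{(t)},\partial\eta^{(t)}\rangle+O((1+v)w^{-3}).$$

Average over $0\le t<n$ and use Lemma 5(ii) for $J(0,1)$. For all sufficiently large $n$,

$$U_*=v\Big(D+\frac C2\Big)+\frac1n\sum_{t<n}\Big(\tfrac12\langle\delta^{(t)},\partial\eta^{(t)}\rangle+\Omega_t\Big)+O\Big(\frac{1+v}{w^3}\Big).\tag{14}$$

(i) By (5) and (12), the $t$-th summand in (14) has absolute value at most

$$\frac{K(1+v)}{w^2}\big(\|\delta^{(t)}\|_1+j_{t+1}-j_t\big).$$

We have $\sum_{t<n}\|\delta^{(t)}\|_1\le\lceil vn\rceil$ and $j_n\le vn$. Letting $n\to\infty$ gives

$$|U_*-vD|\le\frac{K(v+v^2)}{w^2}+\frac K{w^3}.$$

Divide by $D\ge c/w$.

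(ii) By Lemma 6(iii), $\Omega_t=o(w^{-2})$ uniformly in $t$. By Lemmas 5(i) and 6(ii),

$$\tfrac12\langle\delta^{(t)},\partial\eta^{(t)}\rangle=-\tfrac14v^2\,C(x^{(t)})+o(w^{-2}).$$

The profile $x^{(t)}$ differs from $S^{j_t}x^{(0)}$ by an increment of length at most one. Lemma 3 therefore gives $C(x^{(t)})=C+O(w^{-3})$. Now (14) becomes

$$U_*=vD+\frac{v(2-v)}4\,C+o(w^{-2}),$$

and Lemma 4 completes the proof. ∎

## Appendix F: Proof of Theorem 1(ii) and (iii)

By part (i), we may assume $v_0<v\le1$. Then $v(2-v)\ge v_0$, so part (ii) follows from Theorem 3(ii) for large $w$.

For part (iii), we again start at $x^{(0)}$. The integer $T=\lceil1/v\rceil$ is bounded by $\lceil1/v_0\rceil$. Sum Lemma 5(iii) over $0\le t<T$ and substitute $y^{(t)}=y^{(0)}-\sum_{0\le s<t}\eta^{(s)}$. This gives

$$TU_*=\langle x^{(0)}-x^{(T)},\partial y^{(0)}\rangle-\sum_{0\le s<t<T}\langle\delta^{(t)},\partial\eta^{(s)}\rangle+O(w^{-3}).$$

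We have $x^{(0)}-x^{(T)}\ge\nabla x^{(0)}$ and $\partial y^{(0)}\ge0$. By Lemma 5(ii), the first term is at least $D(x^{(0)})+C(x^{(0)})/4-O(w^{-3})$. By Lemma 5(i),

$$-\langle\delta^{(t)},\partial\eta^{(s)}\rangle\ge\Omega(\delta^{(s)},\delta^{(t)})-O(w^{-3}).$$

By Lemma 6(i) and (12), $\Omega(\delta^{(s)},\delta^{(t)})$ depends only on the parities of $s$ and $t$, up to $o(w^{-2})$. Using antisymmetry and counting pairs, we obtain

$$TU_*\ge D(x^{(0)})+\tfrac14C(x^{(0)})+M\,\Omega(\delta^{(0)},\delta^{(1)})-o(w^{-2}),$$

where $M=T/2$ for even $T$ and $M=0$ for odd $T$.

The same inequality holds with all times advanced by one, and

$$\Omega(\delta^{(1)},\delta^{(2)})=-\Omega(\delta^{(0)},\delta^{(1)})+o(w^{-2}).$$

Add the two inequalities and use $C\ge c/w^2$. For large $w$, this gives $2TU_*\ge D(x^{(0)})+D(x^{(1)})$. Since $v_1=1/T$, part (iii) follows. ∎
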